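\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assertion}{Assertion}
\newtheorem*{tn}{The Tietze--Nakajima theorem}
\newtheorem*{bj}{The Blaschke--James theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bdr}{bdr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Sp}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{About the kernels of the generalized projections onto the copies of a single cone}
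\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A. B. N\'emeth and S. Z. N\'emeth characterized the smooth, strictly convex norms whose projection onto every closed convex cone has a convex kernel. We solve the problem in which convexity is required only for the orthogonal images of one cone $\K\subseteq\R^n$, $n\ge3$, and the quasiconvex function generating the projection need not be smooth, symmetric or homogeneous. Apart from four degenerate types of cones, the answer depends only on the angle $\rho$ of the widest circular cone rolling freely in $\K$. The level surfaces must be homothetic and smooth, and the normal images of their meridians must have geodesic curvature at most $\tan\rho$, in a weak sense. Different angles give different classes of functions. In particular, the copies of a nondegenerate cone force the level surfaces to be centered ellipsoids exactly when its unit normal is not a single-valued Lipschitz function on the sphere.
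\end{abstract}

\section{Introduction}

Minimizing $\varphi(x-y)$ over the points $y$ of a closed convex cone $\C$ gives the generalized projection $P_\C$ studied by Ferreira and N\'emeth \cite{FN,FN1}. Its kernel takes the place of the polar cone in Moreau's decomposition, but it may fail to be convex.

A. B. N\'emeth and S. Z. N\'emeth \cite{NN} asked when it is convex. Their main result \cite[Theorem 7]{NN} concerns a smooth, strictly convex, symmetric norm. It states that all the kernels are convex if and only if those of the intersections of two halfspaces are, and if and only if each meridian of the unit sphere is \emph{coherent}, which means that the normals along it span a plane. A. B. N\'emeth \cite{N1,N2} carried this over to uniformly convex and uniformly smooth Banach spaces, where nonconvex kernels had been found in \cite{KKL}. He showed that in dimension at least three these conditions characterize inner product spaces. These are the results closest to ours.

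Here we fix one arbitrary cone $\K\subseteq\R^n$ and determine all the functions $\varphi$ for which the orthogonal images of $\K$ have convex kernels. We allow every nonnegative continuous strongly quasiconvex function vanishing at $0$, and every asymmetric norm. Suppose that $n\ge3$ and that $\K$ is not $\{0\}$, $\R^n$, a halfspace or a hyperplane. Let $\rho(\K)$ be the largest angle such that $\K$ is a union of circular cones of that angle. Theorem \ref{main} shows that convexity of the kernels passes from the images of $\K$ to every cone $\C$ with $\rho(\C)\ge\rho(\K)$. It holds exactly when $\varphi$ is an increasing function of a smooth asymmetric norm, and the normals along the meridians describe curves of geodesic curvature at most $\tan\rho(\K)$, in the sense of Definition \ref{coh}. By Theorem \ref{sharp} the threshold $\rho(\K)$ is exact for every such $\K$.

The intersections of two halfspaces used in \cite{NN,N2} have $\rho=0$. Thus, in $\R^n$, a single dihedral angle is enough for the conclusions of these papers, and their hypotheses of homogeneity, symmetry, smoothness and strict convexity become consequences. The orthant, the cone of positive semidefinite matrices of order at least three, and even some smooth, strictly convex cones serve equally well. When $\rho>0$ there are non-Euclidean solutions.

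That a sufficiently regular map takes sufficiently curved sets to convex sets is Polyak's convexity principle \cite{Pol}; see also \cite{Iv}. The sufficiency of our curvature bound is in this spirit. The main work is the necessity, where no regularity of $\varphi$ or $\K$ is available.

Section 2 fixes the terminology. Section 3 describes the kernel and reduces the problem to asymmetric norms. Section 4 is about the angle $\rho$. Section 5 settles halfspaces, hyperplanes and the plane. Section 6 compares a general cone with circular cones and deduces smoothness. Section 7 extends the notion of coherence, and Section 8 contains the main theorems.

\section{Terminology}

The space $\R^n$ carries the standard inner product and its norm $\|\cdot\|$, with unit sphere $\Sp$. Unless otherwise stated, $n\ge3$. Standard facts on convex sets and subdifferentials are taken from \cite{Roc}.

A \emph{cone} always means a closed convex cone. The \emph{polar} of the cone $\K$ is $\K^\circ=\{u:\ip uw\le0\ \forall w\in\K\}$, and $\K^{\circ\circ}=\K$. A \emph{copy} of $\K$ is a cone $U\K$ with $U$ orthogonal. We call $\K$ \emph{degenerate} if it is $\{0\}$, $\R^n$, a halfspace or a hyperplane. Thus $\K$ is nondegenerate when $\K^\circ\ne\R^n$ and $\K^\circ$ contains two linearly independent vectors.

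A \emph{contact pair} of $\K$ is a pair $(w,u)$ of orthogonal unit vectors with $w\in\K$ and $u\in\K^\circ$. In other words, $u$ is an outer unit normal at the point $w\in\Sp\cap\bdr\K$. Every cone other than $\{0\}$ and $\R^n$ has one.

For $a\in\Sp$ and $0\le\alpha\le\pi/2$, the \emph{circular cone} with axis $a$ and angle $\alpha$ is
\[\C(a,\alpha)=\{x:\ip ax\ge\|x\|\cos\alpha\}.\]
Its polar is $\C(-a,\pi/2-\alpha)$. For $0<r\le\pi/2$, the set $\D(a,r)=\C(a,r)\cap\Sp$ is the \emph{cap} with center $a$ and radius $r$. The \emph{geodesic curvature} of a unit speed curve $\gamma$ on $\Sp$ is $\|\gamma''+\gamma\|$. The vector $\gamma''+\gamma$ is orthogonal to $\gamma$ and $\gamma'$.

An \emph{asymmetric norm} is a convex, positively homogeneous function $\sigma:\R^n\to\R_+$ which is positive off the origin. It is a \emph{norm} if it is even. We put
\[\Sigma=\{x:\sigma(x)=1\},\qquad h(u)=\max\{\ip ux:x\in\Sigma\}.\]
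We call $\sigma$ \emph{strictly convex} if $\Sigma$ contains no segment, and \emph{smooth} if it is differentiable off the origin. In the latter case $\nu=\nabla\sigma/\|\nabla\sigma\|$ is continuous on $\R^n\setminus\{0\}$ and constant on rays. As in \cite{NN}, the sections of $\Sigma$ by two dimensional subspaces are its \emph{meridians}.

A set is \emph{locally convex} if each of its points has a neighbourhood which meets it in a convex set. We need two classical results, from \cite{Tie,Nak} and from \cite{Bla,Jam} respectively.

\begin{tn}
A closed, connected, locally convex subset of $\R^n$ is convex.
\end{tn}

\begin{bj}
Let $\sigma$ be a norm on $\R^n$, $n\ge3$. Suppose that for each $w\ne0$ there is a hyperplane $\mc H$ through $0$ with $\sigma(x+tw)\ge\sigma(x)$ for all $x\in\mc H$, $t\in\R$. Then $\sigma$ comes from an inner product.
\end{bj}

\section{The kernel: definition and first properties}

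In this section $n\ge2$.

\begin{definition}
A function $\varphi:\R^n\to\R_+$ is \emph{admissible} if it is continuous and quasiconvex, $\varphi(0)=0$, and it increases strictly along each ray from $0$. For a cone $\C$ we put
\[\ker P_\C=\{x:\varphi(x)\le\varphi(x-y)\ \ \forall y\in\C\}.\]
We call $\varphi$ \emph{$\K$-bipolar} if $\ker P_\C$ is a convex set for every copy $\C$ of $\K$.
\end{definition}

Asymmetric norms are admissible. So are the continuous functions $\varphi\ge0$ with $\varphi(0)=0$ which are \emph{strongly quasiconvex}, that is, which satisfy $\varphi(z)<\max\{\varphi(x),\varphi(y)\}$ whenever $z$ lies strictly between $x$ and $y$. If the projection is well defined and single valued, then $\ker P_\C$ is its null set.

The kernel is closed and contains $0$. It does not change when $\varphi$ is composed with a strictly increasing function. Moreover,
\begin{equation}\label{union}
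\C=\bigcup_i\C_i\quad\Longrightarrow\quad\ker P_\C=\bigcap_i\ker P_{\C_i}.
\end{equation}

For $x\ne0$ the set $\mc O_x=\{y:\varphi(y)<\varphi(x)\}$ is open and convex, contains $0$, and has $x$ on its boundary. Let $N(x)$ be the set of its outer unit normals at $x$. This set is nonempty, compact and spherically convex, and $\ip ux>0$ for $u\in N(x)$. The next assertion is the nonsmooth form of the description of the kernel given by \cite[Theorem 5]{FN}.

\begin{assertion}\label{ker}
Let $x\ne0$. Then $x\in\ker P_\C$ if and only if $N(x)\cap\C^\circ\ne\emptyset$. If $x\notin\ker P_\C$, then some $w\in\C$ satisfies $\ip wu>0$ for all $u\in N(x)$.
\end{assertion}

\begin{proof}
If $x\in\ker P_\C$, then $\mc O_x$ and $x-\C$ are disjoint. A separating hyperplane passes through $x$, and its unit normal pointing away from $\mc O_x$ lies in $N(x)\cap\C^\circ$. If $x\notin\ker P_\C$, then $x-w\in\mc O_x$ for some $w\in\C$. As $\mc O_x$ is open, $\ip wu>0$ for all $u\in N(x)$, and so $N(x)$ misses $\C^\circ$.
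\end{proof}

For an asymmetric norm $\varphi=\sigma$ the kernels are positively homogeneous, and
\[N(x)=\{u\in\Sp:\ip ux=h(u)\sigma(x)\}.\]
Writing $\hat u=u/h(u)$, we have for $x\ne0$ and $u\in\Sp$
\[\partial\sigma(x)=\{\hat v:v\in N(x)\},\qquad \partial h(u)=\{y\in\Sigma:u\in N(y)\}.\]

\subsection{The reduction to asymmetric norms}

From now on $f$ denotes a continuous, strictly increasing function $\R_+\to\R_+$ with $f(0)=0$.

\begin{proposition}\label{hom}
Let $\K\ne\{0\},\R^n$ be a cone. Every admissible $\K$-bipolar function has the form $\varphi=f\circ\sigma$ with $\sigma$ an asymmetric norm.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{nest}
N(x)\subseteq N(tx)\qquad(x\ne0,\ 0<t<1).
\end{equation}
Suppose that $u\in N(x)\setminus N(tx)$. Since $\ip ux>0$, also $-u\notin N(tx)$. Hence the line $\R u$ misses the compact convex set $\{y\in\cone N(tx):\ip yx=1\}$. Strict separation gives a unit vector $w\perp u$ with $\ip w\cdot>0$ on $N(tx)$. Some copy $\C$ of $\K$ has the contact pair $(w,u)$. By Assertion \ref{ker}, $\ker P_\C$ contains $0$ and $x$ but not $tx$, a contradiction.

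For a positive value $\lambda$ of $\varphi$, let $\tau_\lambda$ be the gauge of $\{\varphi<\lambda\}$. Then $\{\varphi=\lambda\}=\{\tau_\lambda=1\}$. Put $\sigma=\tau_\mu$ with $\mu=\min_\Sp\varphi$. Since $\sigma\ge\|\cdot\|$, this is an asymmetric norm.

At almost every point of the open set $\{\tau_\lambda>0\}$ both $\tau_\lambda$ and $\sigma$ are differentiable, and by \eqref{nest} their gradients are positively proportional. Euler's identity then gives $\nabla\log\tau_\lambda=\nabla\log\sigma$. So the locally Lipschitz function $\tau_\lambda/\sigma$ is locally constant where it is positive. It takes a positive value, and the corresponding level set is open and closed in the connected set $\R^n\setminus\{0\}$. Hence it is constant. Thus the level sets of $\varphi$ are those of $\sigma$, and we take $f(t)=\varphi(tx_0)$ with any $x_0\in\Sigma$.
\end{proof}

\section{The rolling angle: definition and examples}

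The material of this section is a spherical variant of the ideas around Blaschke's rolling theorem \cite{Bla}. We prove the forms we need, since our cones have no regularity.

\begin{definition}
The \emph{rolling angle} $\rho(\K)$ of a cone $\K\ne\{0\}$ is the supremum of those $\alpha\in[0,\pi/2)$ for which $\K$ is a union of circular cones of angle $\alpha$. We put $\rho(\{0\})=0$.
\end{definition}

\begin{lemma}\label{roll}
Let $\K\ne\{0\},\R^n$ and $0<\alpha<\pi/2$. Then $\K$ is a union of circular cones of angle $\alpha$ if and only if
\begin{equation}\label{R}
-\ip wv\ \ge\ (1-\ip uv)\tan\alpha\ =\ \tfrac12\|u-v\|^2\tan\alpha
\end{equation}
for every contact pair $(w,u)$ of $\K$ and every $v\in\K^\circ\cap\Sp$.
\end{lemma}

\begin{proof}
Fix a contact pair and put $a=w\cos\alpha-u\sin\alpha$. Inequality \eqref{R} reads $\ip{-a}v\ge\sin\alpha$. It holds for all $v$ exactly when $\K^\circ\subseteq\C(a,\alpha)^\circ$, that is, when $\C(a,\alpha)\subseteq\K$. Now $\C(a,\alpha)$ is the only circular cone of angle $\alpha$ which contains $w$ and has $u$ in its polar. So \eqref{R} is necessary.

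Conversely, assume \eqref{R} and let $y\in\K\cap\Sp$. Let $w$ be a nearest point of $\Sp\cap\bdr\K$, at angular distance $\beta$ from $y$, and complete it to a contact pair $(w,u)$. If $\beta\ge\alpha$, then $\C(y,\alpha)\subseteq\K$. If $\beta<\alpha$, then $w\in\C(y,\beta)\subseteq\K$, whence $y=w\cos\beta-u\sin\beta\in\C(a,\alpha)\subseteq\K$.
\end{proof}

It follows that a cone $\K\neq\{0\}$ is a union of circular cones of angle $\alpha$ whenever $\alpha\le\rho(\K)$ and $0\le\alpha<\pi/2$. It also follows that $\rho(\K)<\pi/2$ for nondegenerate $\K$.

\begin{proposition}\label{lip}
Let $\K\ne\{0\},\R^n$. Then $\rho(\K)>0$ if and only if $\K$ has a \emph{Lipschitz normal}, that is, there is $M>0$ with $\|u-u'\|\le M\|w-w'\|$ for all contact pairs $(w,u)$, $(w',u')$.
\end{proposition}

\begin{proof}
Using \eqref{R} twice gives $\ip{u-u'}{w-w'}\ge\|u-u'\|^2\tan\alpha$, so one can take $M=\cot\alpha$.

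Conversely, put $t=1/(3M)$ and fix a contact pair $(w,u)$. Let $v$ maximize $\ip{w-tu}\cdot$ on $\K^\circ\cap\Sp$, with maximum $-\lambda$. Then $|\lambda|\le t$ and
\[0\le t-\lambda\le t(1-\ip uv)\le t\|u-v\|.\]
The first order condition says that $w'=w-tu+\lambda v$ lies in the normal cone of $\K^\circ$ at $v$, which is $\K\cap v^\perp$. Also $\|w'\|^2=1+t^2-\lambda^2\ge1$. Therefore
\[\|u-v\|\le M\Big\|w-\frac{w'}{\|w'\|}\Big\|\le M\|w-w'\|\le2Mt\|u-v\|,\]
so $v=u$. The maximum is thus $-t$, and this is \eqref{R} with $\tan\alpha=t$.
\end{proof}

\begin{example}\label{cones}
A circular cone of angle $\alpha$ has $\rho=\alpha$. A cone with two outer unit normals at some nonzero boundary point has $\rho=0$. This applies to the nonzero cones with empty interior, to the nondegenerate polyhedral cones, and to the cone of positive semidefinite matrices of order at least three.

For $2\le p<\infty$ the power cone
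\[\mc L_p=\{x:x_n\ge(|x_1|^p+\dots+|x_{n-1}|^p)^{1/p}\}\]
has a $C^2$ boundary off the origin, so $\rho(\mc L_p)>0$. For $1<p<2$ it has a smooth, strictly convex base, but $\rho(\mc L_p)=0$. Indeed, at the boundary point above $(1,t,0,\dots,0)$ the second coordinate of the unit normal has order $t^{p-1}$ as $t\downarrow0$.
\end{example}

The next lemma is all that we shall use about the shape of $\K$ in Section 6.

\begin{lemma}\label{arc}
Let $\K$ be nondegenerate and $k>\tan\rho(\K)$. There are a unit speed circular arc $\gamma:[-\ell_0,\ell_0]\to\K^\circ\cap\Sp$ with $\ell_0>0$, a unit vector $w_0\in\K$ and a number $0\le k_0<k$ such that
\begin{equation}\label{flat}
0\le-\ip{w_0}{\gamma(s)}\le\tfrac12k_0s^2\qquad(|s|\le\ell_0).
\end{equation}
\end{lemma}

\begin{proof}
If $\K^\circ$ has empty interior, take $w_0$ orthogonal to $\K^\circ$ and any great circle arc in $\K^\circ$.

Suppose that $\inte\K^\circ\ne\emptyset$. By Lemma \ref{roll} there are a contact pair $(w,u)$ and $v\in\K^\circ\cap\Sp$ with $-\ip wv<k(1-\ip uv)$. Moving $v$ slightly, we may assume that $v\in\inte\K^\circ$ and $v\ne\pm u$. Choose $e,e'$ so that $u,e,e'$ are orthonormal and
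\[v=u\cos\theta+e\sin\theta,\qquad w=-e\sin\psi_0+e'\cos\psi_0,\]
with $0<\theta<\pi$ and $0\le\psi_0\le\pi/2$. Our inequality becomes $\sin\psi_0\cot(\theta/2)<k$.

For $0\le\psi<\pi$ let $\Gamma_\psi$ be the circular arc on $\Sp$ which leaves $u$ in the direction $\tau_\psi=e\cos\psi+e'\sin\psi$ and ends at $v$. It lies in the plane $u+\spa\{\tau_\psi,v-u\}$ and depends continuously on $\psi$. In the unit sphere of $\spa\{u,e,e'\}$ its circle has an equation
\[\ip{e\sin\psi-e'\cos\psi}y=\kappa\,(1-\ip uy),\]
where $|\kappa|$ is its geodesic curvature. Putting $y=v$ gives $\kappa=\sin\psi\cot(\theta/2)$. Choose $\psi_1$ slightly larger than $\psi_0$, so that this is less than $k$ for $0\le\psi\le\psi_1$. Since $\ip w{\tau_{\psi_1}}=\sin(\psi_1-\psi_0)>0$, the arc $\Gamma_{\psi_1}$ leaves $\K^\circ$.

Take a rotation $V$ near the identity with $Vu,Vv\in\inte\K^\circ$ and $V\Gamma_{\psi_1}\not\subseteq\K^\circ$. The shorter great circle arc $V\Gamma_0$ lies in $\inte\K^\circ$. At the first $\psi$ for which $V\Gamma_\psi\not\subseteq\inte\K^\circ$, this arc lies in $\K^\circ$ and meets the boundary at a point other than its ends. Parametrize it by arc length as $\gamma$, with $\gamma(0)$ that point, and choose a contact pair $(w_0,\gamma(0))$. The function $g=-\ip{w_0}\gamma$ is nonnegative and vanishes at $0$. Hence $g'(0)=0$, and
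\[g''(0)=-\ip{w_0}{\gamma''(0)+\gamma(0)}<k.\]
Taylor's formula gives \eqref{flat}.
\end{proof}

\section{Projection on a halfspace and on a hyperplane}

The cones $\{0\}$ and $\R^n$ impose no condition on $\varphi$. The other degenerate cones are treated here.

\begin{proposition}\label{deg}
Let $n\ge2$ and let $\varphi$ be admissible.
\begin{enumerate}[(i)]
\item All halfspaces have convex kernels if and only if $\varphi=f\circ\sigma$ with $\sigma$ an asymmetric norm.
\item All hyperplanes have convex kernels if and only if $\varphi=f\circ\sigma$ with $\sigma$ a strictly convex norm.
\item If $n=2$ and the conditions in (ii) hold, then all cones have convex kernels.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{hom} we may assume that $\varphi=\sigma$.

(i) The kernel for the halfspace with outer normal $u$ is the convex set $\cone\partial h(u)$.

(ii) The kernel for $u^\perp$ is $\cone\partial h(u)\cup\cone\partial h(-u)$. The two parts lie on opposite sides of $u^\perp$ and meet it only at $0$. So their union is convex exactly when $\partial h(u)$ and $\partial h(-u)$ are single points on a line through $0$. This is true for a strictly convex norm. If it is true for all $u$, then $\sigma$ is strictly convex, and $h(u)$ and $h(-u)$ are differentiable functions of $u\neq0$ with positively proportional gradients. By Euler's identity their ratio is constant. Replacing $u$ by $-u$ shows that the constant is $1$.

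(iii) Let $w\ne0$, and take $x_0\in\Sigma$ with a normal orthogonal to $w$. For each $s\in\R$ the convex function $t\mapsto\sigma(sx_0+tw)$ has its only minimum at $0$. So the kernel for the ray $\R_+w$ is the halfplane $\{sx_0+tw:s\in\R,\ t\le0\}$. Now apply \eqref{union}.
\end{proof}

\section{Projection on a circular cone}

In this section $\K$ is nondegenerate, and $\varphi=\sigma$ is a $\K$-bipolar asymmetric norm. We show that if the kernel of a wider circular cone failed to be convex between two points with close normals, then the kernel of some copy of $\K$ would fail there too.

\begin{proposition}\label{local}
Let $\rho(\K)<\beta<\pi/2$. There is $\delta>0$ with the following property. If $\C$ is a circular cone with angle in $[\beta,\pi/2)$, and
\[x_i\ne0,\quad u_i\in N(x_i)\cap\C^\circ\quad(i=1,2),\qquad\|u_1-u_2\|<\delta,\]
then $[x_1,x_2]\subseteq\ker P_\C$.
\end{proposition}

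\begin{proof}
Apply Lemma \ref{arc} with $k=\tan\beta$. Choose $\delta$ so small that:
\begin{enumerate}[(a)]
\item for $0<d<\delta$ there is $\ell\in(0,\ell_0]$ with $\sqrt{k_0}\,\ell\le\sqrt k\,d$ such that the subarcs of $\gamma$ of length $\ell$ have chords of length $d$;
\item $\ip{u'}x>0$ whenever $u\in N(x)$ and $\|u-u'\|<\delta$.
\end{enumerate}
Here (a) is possible because $k_0<k$, and (b) because $\ip ux=h(u)\sigma(x)$ is at least a fixed positive multiple of $\|x\|$.

By homogeneity we may take $x_1,x_2\in\Sigma$. Suppose that the assertion fails. Then there is a point
\[c=\lambda_1x_1+\lambda_2x_2\in\Sigma\setminus\ker P_\C,\qquad\lambda_1,\lambda_2>0.\]
Put $a_{ij}=\ip{u_i}{x_j}$. Then $0<a_{ij}\le a_{ii}=h(u_i)$. If $a_{12}=a_{11}$, then $u_1$ is a normal at every point of $[x_1,x_2]$, and so $u_1\in N(c)$, contrary to Assertion \ref{ker}. Thus $a_{12}<a_{11}$, and likewise $a_{21}<a_{22}$. In particular $d=\|u_1-u_2\|>0$.

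\emph{Step 1: a separating vector.} By Assertion \ref{ker} there is $w\in\C$ with $\ip w\cdot>0$ on $N(c)$. Adding a nonnegative multiple of $c$ preserves this positivity. A large multiple takes us out of $\C$, since $\ip{u_1}c>0$. So we may assume that $w\in\Sp\cap\bdr\C$. Complete $w$ to a contact pair $(w,u_0)$ of $\C$ and put $\theta_i=-\ip w{u_i}$. Lemma \ref{roll} for $\C$ gives $\theta_i\ge\frac k2\|u_i-u_0\|^2$. Hence
\begin{equation}\label{deep}
\sqrt{\theta_1}+\sqrt{\theta_2}\ge d\sqrt{k/2}>0.
\end{equation}

\emph{Step 2: a matching chord in $\K^\circ$.} Take $\ell$ from (a). For $0\le s\le\ell$ put
\[v_1=\gamma(s-\ell),\qquad v_2=\gamma(s),\qquad\eta_i=-\ip{w_0}{v_i}\ge0.\]
Then $\|v_1-v_2\|=d$, and \eqref{flat} gives
\[\sqrt{\eta_1}+\sqrt{\eta_2}\le\ell\sqrt{k_0/2}\le d\sqrt{k/2}.\]
The quantity $\theta_2\eta_1-\theta_1\eta_2$ is nonnegative at $s=0$ and nonpositive at $s=\ell$. Fix an $s$ at which it vanishes. In view of \eqref{deep},
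\[(\eta_1,\eta_2)=t(\theta_1,\theta_2)\quad\text{with }0\le t\le1.\]

\emph{Step 3: adjusting the separating vector.} Put
\[z_1=a_{22}c-\ip{u_2}cx_2,\qquad z_2=a_{11}c-\ip{u_1}cx_1.\]
For $v\in N(c)$ we have $\ip vc=h(v)\ge\ip v{x_i}$, and also $0<\ip{u_i}c\le a_{ii}$. Hence $\ip{z_i}v\ge0$ for $i=1,2$. Direct computation gives
\[\ip{z_1}{u_2}=\ip{z_2}{u_1}=0,\qquad\ip{z_i}{u_i}=\lambda_i(a_{11}a_{22}-a_{12}a_{21})>0.\]
So some nonnegative combination $z$ of $z_1,z_2$ satisfies $\ip z{u_i}=\theta_i$ for $i=1,2$. For $0\le\mu\le1$ the functional $\ip{w+\mu z}\cdot$ is positive on $N(c)$. In particular the unit vector $w'=(w+\mu z)/\|w+\mu z\|$ is defined, and
\[-\ip{w'}{u_i}=\frac{1-\mu}{\|w+\mu z\|}\,\theta_i .\]
The fraction is continuous in $\mu$, equals $1$ at $\mu=0$ and equals $0$ at $\mu=1$. Fix $\mu$ so that it equals $t$.

The triples $(v_1,v_2,w_0)$ and $(u_1,u_2,w')$ now have the same Gram matrix. So an orthogonal map $U$ takes the first to the second. Since $u_i\in(U\K)^\circ$, both $x_1$ and $x_2$ lie in $\ker P_{U\K}$. Since $w'\in U\K$ and $\ip{w'}\cdot>0$ on $N(c)$, the point $c$ does not. This contradicts the convexity and positive homogeneity of $\ker P_{U\K}$.
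\end{proof}

\begin{proposition}\label{smooth}
The asymmetric norm $\sigma$ is smooth.
\end{proposition}

\begin{proof}
By Proposition \ref{local} there is $r_0\in(0,\pi/2)$ such that, for every cap $\D$ of radius at most $r_0$, the set $\{0\}\cup\{x\ne0:N(x)\cap\D\ne\emptyset\}$ is a convex cone.

Let $c\in\Sigma$ and $x\ne0$, and let $v_t\in N(c+tx)$ for small $t>0$. For $y\in\partial\sigma(c)$ we have $\ip{\hat v_t}{c+tx}\ge\ip y{c+tx}$ and $\ip{\hat v_t}c\le1=\ip yc$, so $\ip{\hat v_t}x\ge\ip yx$. Thus every cluster point $v$ of $v_t$, as $t\downarrow0$, lies in $N(c)$, and $\hat v$ maximizes $\ip\cdot x$ on $\partial\sigma(c)$. If $\D$ meets $N(c)$ and $N(x)$, we can choose $v_t\in\D$. We conclude:
\begin{quote}
$(*)$ If a cap of radius at most $r_0$ meets $N(c)$ and $N(x)$, then it contains some $v\in N(c)$ such that $\hat v$ maximizes $\ip\cdot x$ on $\partial\sigma(c)$.
\end{quote}

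\emph{Step 1: each $\partial\sigma(c)$ is a point or a segment.} Suppose that it is not a point. Choose $e$ such that $\ip\cdot e$ has a unique maximizer $\hat v$ on it, with $v\in N(c)$. Then $e\notin\R c$. Subtracting a multiple of $c$, we may assume that $\ip ve<0$, so that $v\notin N(c+te)$ for large $t$.

The map $N$ has closed graph and nonempty compact connected values in $\Sp$. Hence $\bigcup_{t>0}N(c+te)$ is connected. By the computation above its closure contains $v$. So there are $t_j>0$ and $u_j\in N(c+t_je)$ with $u_j\ne v$ and $u_j\to v$. We may assume that $(u_j-v)/\|u_j-v\|$ tends to some $\tau$.

Suppose that $N(c)$ contains a great circle arc leaving $v$ in a unit direction $\tau'\ne-\tau$. Take the cap of radius $r_0$ with $v$ on its boundary and inner normal direction $\tau+\tau'$ there. Both $\tau$ and $\tau'$ have positive inner product with $\tau+\tau'$. So the interior of this cap contains some $u_j$ and a point of the arc. A slightly smaller concentric cap meets $N(c)$ and $N(c+t_je)$ and misses $v$. This contradicts $(*)$, since $\hat v$ is the only maximizer of $\ip\cdot{c+t_je}$ on $\partial\sigma(c)$. Therefore $N(c)$ is an arc leaving $v$ in the direction $-\tau$.

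\emph{Step 2: segments do not occur.} Suppose that some $\partial\sigma(c)$ is a proper segment, with unit direction $q$. Then the set
\[\mc W=\{v\in\Sp:\ t\mapsto h(v+tq)\text{ is constant near }t=0\}\]
is nonempty. By convexity, $h(v+tq)\ge h(v)>0$ for all $v\in\overline{\mc W}$ and $t\in\R$. So $\pm q\notin\overline{\mc W}$.

Let $v\in\mc W$ and $c\in\partial h(v)$. Then $\ip cq=0$, so $h(v+tq)=\ip c{v+tq}$ for small $|t|$. By Step 1, $\partial\sigma(c)$ is a segment parallel to $q$ with $\hat v$ in its relative interior. Since $n\ge3$, there is a unit vector $e$ orthogonal to $v$ and $q$. The cap
\[\D_{v,e}=\D(v\cos r_0+e\sin r_0,\,r_0)\]
meets $\spa\{v,q\}$, and hence $N(c)$, only at $v$. If $u\in\D_{v,e}$ and $x\in\partial h(u)$, then by $(*)$ the point $\hat v$ maximizes $\ip\cdot x$ on $\partial\sigma(c)$. Thus $\ip qx=0$. So the derivative of $h$ along $q$ vanishes at the nonzero points of $\cone\D_{v,e}$. It follows that $\D_{v,e}\subseteq\overline{\mc W}$.

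Now let $v$ maximize $\ip q\cdot$ on $\overline{\mc W}$. Passing to a limit, we find a unit vector $e\perp v,q$ with $\D_{v,e}\subseteq\overline{\mc W}$. The vector $q'=q-\ip qvv$ is nonzero. The tangent vector $e+q'$ at $v$ points into $\D_{v,e}$, and $\ip q{e+q'}=\|q'\|^2>0$. This contradicts the choice of $v$.
\end{proof}

\section{Meridians coherent up to an angle}

The following definition bounds the curvature of the normal image of a meridian without requiring this curve to be differentiable.

\begin{definition}\label{coh}
Let $\sigma$ be a smooth asymmetric norm and $0\le\alpha<\pi/2$. Its meridians are \emph{$\alpha$-coherent} if for each $r\in(0,\pi/2-\alpha)$ there is $\varepsilon>0$ with the following property. If $x_1,x_2\in\Sigma$ and $\|x_1-x_2\|<\varepsilon$, then each cap of radius $r$ containing $\nu(x_1)$ and $\nu(x_2)$ contains $\nu([x_1,x_2])$.
\end{definition}

Call $\sigma$ \emph{regular} if it is $C^3$ off the origin and $\Sigma$ has positive Gaussian curvature. Then $\nu$ takes the meridians to regular $C^2$ curves on $\Sp$. Let $\chi(\sigma)$ be the maximum of the geodesic curvatures of these curves. Coherence of all the meridians in the sense of \cite{NN} is the condition $\chi(\sigma)=0$.

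\begin{proposition}\label{curv}
The meridians of a regular $\sigma$ are $\alpha$-coherent if and only if $\chi(\sigma)\le\tan\alpha$.
\end{proposition}

\begin{proof}
Let $\chi(\sigma)\le\tan\alpha$ and $r<\pi/2-\alpha$. Choose $\varepsilon$ so that the curves $\nu([x_1,x_2])$ in the definition have angular diameter less than $\pi/2-\alpha-r$. Let $\gamma$ be such a curve, at unit speed, with its ends in $\D(a,r)$. Then $g=\ip a\gamma>\sin\alpha$ throughout, and
\[g''=-g+\ip a{\gamma''+\gamma}\le-g+\sqrt{1-g^2}\,\tan\alpha<0.\]
So $g$ is smallest at an end, and $\gamma$ stays in the cap.

Conversely, let $\gamma$ be the normal image of a meridian, at unit speed, with $\gamma''(0)+\gamma(0)=ke$, $\|e\|=1$ and $k>\tan\alpha$. Choose $\beta\in(\alpha,\arctan k)$, and put $r=\pi/2-\beta$ and $a=\gamma(0)\sin\beta+e\cos\beta$. For $g=\ip a\gamma$ we get
\[g(0)=\cos r,\qquad g'(0)=0,\qquad g''(0)=k\cos\beta-\sin\beta>0.\]
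For each small $s>0$ the points $\gamma(\pm s)$ are interior to $\D(a,r)$, while $\gamma(0)$ is on its boundary. A slightly displaced cap contains $\gamma(\pm s)$ but not $\gamma(0)$.
\end{proof}

\begin{proposition}\label{global}
If a smooth asymmetric norm has $\alpha$-coherent meridians, then $\ker P_\C$ is a closed convex cone for every cone $\C$ with $\rho(\C)\ge\alpha$.
\end{proposition}

\begin{proof}
For a cap $\D$ put $\mc Z=\{x\ne0:\nu(x)\in\D\}$. Then $\mc Z\cup\{0\}$ is the kernel for the circular cone $(\cone\D)^\circ$. We first show that it is convex whenever $\mc Z$ is locally convex.

The map $\nu:\Sigma\to\Sp$ is a continuous surjection of compact spaces with convex fibres. Hence $\mc Z$ is connected and has interior points. Being locally convex, it is polygonally connected. Let $y_0\in\inte\mc Z$ and $z\in\mc Z$, and join them in $\mc Z$ by a polygon with vertices $y_0,\dots,y_m=z$. Since $n\ge3$, there are points $y$ arbitrarily near $y_0$ outside all the subspaces $\spa\{y_i,y_{i+1}\}$. For these, $[y,y_0]\subseteq\mc Z$, and no triangle $\Delta_i=\co\{y,y_i,y_{i+1}\}$ contains $0$. So $\mc Z\cap\Delta_i$ is compact and locally convex, and its components are convex by the Tietze--Nakajima theorem. Thus $[y,y_i]\subseteq\mc Z$ implies $[y,y_{i+1}]\subseteq\mc Z$, and we reach $[y,z]\subseteq\mc Z$.

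Letting $y\to y_0$, we see that the closed set $\mc Z\cup\{0\}$ contains every segment from a point of $\inte\mc Z$ to one of its points. Consequently $\inte\mc Z$ is dense in it, and it is convex.

Put $R=\pi/2-\alpha$. For caps of radius less than $R$, local convexity of $\mc Z$ follows from Definition \ref{coh}. So the corresponding kernels are convex.

Now let $\D=\D(a,R)$, and let $x_1,x_2\in\mc Z$ lie in a small ball about a point of $\mc Z$. Then $0\notin[x_1,x_2]$, and $u_i=\nu(x_i)$ form an angle less than $2R$. Their spherical midpoint $b$ satisfies $\ip b{u_i}>\cos R\ge0$. For $0<t<1$,
\[\ip{a+tb}{u_i}>(1+t)\cos R\ge\|a+tb\|\cos R.\]
So $u_1,u_2$ lie in a cap of radius less than $R$ with center $a_t=(a+tb)/\|a+tb\|$. By the previous paragraph, $\nu([x_1,x_2])\subseteq\D(a_t,R)$. Letting $t\downarrow0$ shows that $\mc Z$ is locally convex in this case too.

Thus the circular cones of angle $\alpha$ have convex kernels. A cone $\C\ne\{0\}$ with $\rho(\C)\ge\alpha$ is a union of such cones, and \eqref{union} applies. For $\C=\{0\}$ the kernel is $\R^n$.
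\end{proof}

\section{Projectors bipolar for a given cone}

\begin{theorem}\label{main}
Let $n\ge3$, let $\varphi$ be admissible, and let $\K\subseteq\R^n$ be a nondegenerate cone with rolling angle $\alpha=\rho(\K)$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $\ker P_\C$ is convex for every copy $\C$ of $\K$;
\item $\ker P_\C$ is convex for every circular cone $\C$ of angle $\alpha$;
\item $\ker P_\C$ is a closed convex cone for every cone $\C$ with $\rho(\C)\ge\alpha$;
\item $\varphi=f\circ\sigma$, where $\sigma$ is a smooth asymmetric norm with $\alpha$-coherent meridians.
\end{enumerate}
If $\alpha=0$, they are also equivalent to
\begin{enumerate}
\item[(v)] $\varphi(x)=f\big(\sqrt{\ip{Ax}x}\big)$ with $A$ symmetric and positive definite.
\end{enumerate}
If $\varphi=\sigma$ is a regular asymmetric norm, then (i)--(iv) hold exactly when $\chi(\sigma)\le\tan\rho(\K)$.
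\end{theorem}

\begin{proof}
(i)$\implies$(iv). By Propositions \ref{hom} and \ref{smooth}, $\varphi=f\circ\sigma$ with $\sigma$ smooth. Given $r\in(0,\pi/2-\alpha)$, take $\delta$ from Proposition \ref{local} with $\beta=\pi/2-r$. The uniform continuity of $\nu$ on $\Sigma$ yields the $\varepsilon$ required in Definition \ref{coh}.

(iv)$\implies$(iii) is Proposition \ref{global}, and (iii)$\implies$(ii) is trivial.

(ii)$\implies$(i) follows from Lemma \ref{roll} and \eqref{union}.

Let $\alpha=0$ and assume (iii). Proposition \ref{deg}(ii) gives $\varphi=f\circ\sigma$ with $\sigma$ a norm. For $w\ne0$ the convex cone $\ker P_{\R w}$ is then symmetric, so it is a subspace. It does not contain $w$, and it meets every line parallel to $w$, at the point where $\sigma$ is least. Hence it is a hyperplane, and the Blaschke--James theorem gives (v). Conversely, (v) gives $\ker P_\C=A^{-1}\C^\circ$, as observed in \cite{NN}, and so (iii) holds.

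The last statement follows from Proposition \ref{curv}.
\end{proof}

\begin{remark}
If $\varphi$ is strongly quasiconvex, the function $\sigma$ in (iv) is strictly convex. Then $P_\C$ is single valued and continuous, and $I-P_\C$ retracts $\R^n$ onto $\ker P_\C$ by \cite[Theorem 1]{NN}. So (iii) says that $P_\C$ and $I-P_\C$ are mutually polar retractions on convex cones whenever $\rho(\C)\ge\rho(\K)$.
\end{remark}

\begin{example}
Let $\|p\|<1$ and let $\sigma$ be the asymmetric norm with $\Sigma=\Sp+p$. The normal image of a meridian is the section of $\Sp$ by a two dimensional plane through $-p$. If this plane has distance $t$ from $0$, the section has geodesic curvature $t/\sqrt{1-t^2}$. The largest $t$ is $\|p\|$. So, for nondegenerate $\K$, the function $\sigma$ is $\K$-bipolar if and only if $\|p\|\le\sin\rho(\K)$. In particular, $\sigma$ need not be even in (iv) when $\alpha>0$.
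\end{example}

The threshold in (iii) cannot be lowered even for the norms considered in \cite{NN}.

\begin{theorem}\label{sharp}
Let $n\ge3$ and $0\le\alpha<\pi/2$. There is a regular norm on $\R^n$, real analytic off the origin, which for nondegenerate $\K$ is $\K$-bipolar if and only if $\rho(\K)\ge\alpha$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} it suffices to arrange $\chi(\sigma)=\tan\alpha$. Put
\[\sigma_t(x)=\Big((1-t)\|x\|^4+t\sum_ix_i^4\Big)^{1/4},\qquad0\le t\le1.\]
For $t<1$ the Hessian of $\sigma_t^4$ is positive definite off the origin, so $\sigma_t$ is a regular norm. The number $\chi(\sigma_t)$ is the maximum, over the orthonormal pairs $(x,e)$, of the geodesic curvature of $s\mapsto\nu(x+se)$ at $s=0$. So it is continuous in $t\in[0,1)$, and it vanishes at $t=0$. It remains to see that it is unbounded.

Fix $b>0$ and consider the line $x(s)=(1,b(1+s),b(1-s),0,\dots,0)$. Along it, the gradient of $\sigma_1$ is a positive multiple of
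\[y(s)=(1,\,b^3(1+s)^3,\,b^3(1-s)^3)\in\R^3\subseteq\R^n.\]
At $s=0$ we have $y'=3b^3(0,1,-1)\perp y$ and $y''=6b^3(0,1,1)$. So the curve $y/\|y\|$ is regular there, with geodesic curvature
\[\frac{\|y\|^3\,|\det(y,y',y'')|}{\|y\times y'\|^3}=\frac{\sqrt2}{3b^3}.\]
The corresponding curves for $\sigma_t$ converge to this one in $C^2$ near $s=0$. Hence $\liminf_{t\to1}\chi(\sigma_t)\ge\sqrt2/(3b^3)$ for every $b>0$.
\end{proof}

\begin{corollary}
Let $n\ge3$.
\begin{enumerate}[(i)]
\item Let $\K,\K'$ be nondegenerate. Every admissible $\K$-bipolar function is $\K'$-bipolar if and only if $\rho(\K)\le\rho(\K')$.
\item Let $\K$ be any cone. The functions $f\big(\sqrt{\ip{Ax}x}\big)$ are the only admissible $\K$-bipolar functions if and only if $\K$ is nondegenerate and does not have a Lipschitz normal. This is so for every nondegenerate polyhedral cone, for the positive semidefinite cones of order at least three, and for $\mc L_p$ with $1\le p<2$. It is not so for $\mc L_p$ with $2\le p<\infty$.
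\end{enumerate}
\end{corollary}

\begin{proof}
Statement (i) combines Theorems \ref{main} and \ref{sharp}. For (ii), if $\K$ is degenerate, then every strictly convex norm is $\K$-bipolar by Proposition \ref{deg}. If $\K$ is nondegenerate and $\rho(\K)=0$, use Theorem \ref{main}(v). If $\K$ is nondegenerate and $\rho(\K)>0$, Theorem \ref{sharp} gives a $\K$-bipolar norm for which some ray has a nonconvex kernel. This norm is not of the stated form. Proposition \ref{lip} and Example \ref{cones} complete the proof.
\end{proof}

\begin{remark}
No finite family of cones $\C_1,\dots,\C_m$ can replace the copies of $\K$ in part (ii). Choose a small cap $\D$ such that $\pm\D$ miss all the sets $\bdr\C_i^\circ$. Let $g\ne0$ be an even $C^\infty$ function on $\Sp$ supported in the interiors of $\pm\D$, and put $\sigma(x)=\|x\|(1+\varepsilon g(x/\|x\|))$. For small $\varepsilon>0$ this is a regular norm which does not come from an inner product. Its map $\nu$ sends each of $\pm\D$ into itself and fixes the rest of $\Sp$. Hence $\ker P_{\C_i}=\C_i^\circ$ for all $i$.
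\end{remark}

\end{document}
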